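# Sharp Mistake Bounds for Multiclass Linear Perceptrons with Multiplicative Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how large a multiplicative margin a multiclass Perceptron can enforce on linearly separable data, and how many mistakes this costs. Let the data have $K\ge3$ classes, radius $R$ and additive margin $\gamma$. For the standard learning rule, Rachkovskij et al. (2026) proved a mistake bound for margin thresholds $\alpha<\gamma^2/R^2$. We extend the range to $\alpha/(1-\alpha/2)<\sqrt{2K/(K-2)}\,\gamma/R$ and give a bound that is asymptotically exact, including its constant, as $\gamma/R\to0$. For the asymmetric learning rules, we raise the admissible threshold from $\gamma/R$ to asymptotically $2\gamma/R$ for $K\ge4$, again with the exact worst-case number of mistakes, and to $\sqrt{12}\,\gamma/R$ for $K=3$. All these thresholds are sharp. Beyond them, there are small separable datasets on which training never converges.

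# 1 Introduction

**Multiplicative margins.** A Perceptron with a multiplicative margin updates its weights unless the true class score leads all other scores by a fraction $\alpha$ of its own value (Kussul et al., 2001). This test is insensitive to the scale of the weights. It is also harder to analyze than an additive margin, because the required lead grows during training.

**Known mistake bounds.** Rachkovskij et al. (2026) defined four variants of this classifier and bounded their mistakes. For the two variants with the standard learning rule, including the one used in their experiments, the bound requires $\alpha<\gamma^2/R^2$. For the two variants with an asymmetric rule, it requires $\alpha<\gamma/R$. Their analysis does not decide whether these restrictions are necessary or whether the bounds are attained.

**Our study.** We address both questions in the small-margin regime. The governing parameter for all four variants is $\alpha R/\gamma$. Our main **contributions** are:

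1. Non-asymptotic mistake bounds on a larger range of $\alpha$. For the standard rule, the range grows by a factor of order $R/\gamma$.
2. Matching lower bounds in dimension $4K$, which give the exact limit of the normalized worst-case number of mistakes. The one exception is the asymmetric rules with $K=3$, where a factor of at most $3/2$ remains.
3. Non-convergence beyond the new range, for every variant, every $K\ge3$ and every order of presentation.
4. A corresponding extension of the non-separable bound for the standard rule.

# 2 Background and Basic Notions

## 2.1 The Model: Perceptrons with a Multiplicative Margin

The weight matrix $W\in\mathbb R^{K\times d}$ has rows $w_i$ and starts at zero. For an instance $(x,y)$, let $s=Wx$ be the scores, $c=\arg\max_{i\ne y}s_i$ the competitor, and $\delta=s_y-s_c$. Let $e_1,\dots,e_K$ be the standard basis of $\mathbb R^K$, and let $0\le\alpha<1$. A mistake triggers the update

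$$W\leftarrow W+\big((1-\varsigma\alpha)e_y-e_c\big)x^\top. \tag{2.1}$$

| Variant | Mistake test | $\varsigma$ |
|---|---|---|
| MMPerc | $\delta<\alpha s_y$ | $0$ |
| MMPerc-Abs | $\delta<\alpha\lvert s_y\rvert$ | $0$ |
| MMPerc-Asm | $\delta<\alpha s_y$ | $1$ |
| MMPerc-AbsAsm | $\delta<\alpha\lvert s_y\rvert$ | $\operatorname{sign}s_y$ |

We call the first two variants *symmetric* and the last two *asymmetric*. As in (Rachkovskij et al., 2026), a *mistake* is a round with an update. A round with $W=0$ counts as a mistake, since otherwise training would not start. Other equalities in the test, and ties among competitors, may be resolved by any deterministic rule.

**Notation.** Matrix norms and inner products are Frobenius. Let $\mathbf 1$ be the all-ones vector, $H=\mathbf 1^\perp\subset\mathbb R^K$, and $P$ the orthogonal projection onto $H$. A matrix $V$ is *centered* if $PV=V$. We write $\max s$ for the largest entry of $s$.

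## 2.2 Linear Separability and Earlier Bounds

Data are *separable with margin $\gamma$* if $\|x\|\le R$ and some $U$ with rows $u_i$ and $\|U\|=1$ satisfies

$$\langle u_y-u_i,x\rangle\ge\gamma\quad\text{for all instances }(x,y)\text{ and all }i\ne y. \tag{2.2}$$

Replacing $U$ by $PU/\|PU\|$, we may assume that $U$ is centered. Let $M^*$ be the supremum of the number of mistakes over all such data sequences, in all dimensions.

Put $C_\alpha=1+(1-\alpha)^2$ for MMPerc-Asm and $C_\alpha=1+(1+\alpha)^2$ for MMPerc-AbsAsm. Theorem 1 of (Rachkovskij et al., 2026) gives

$$M^*\le\frac{(2-\alpha)R^2}{\gamma^2-\alpha R^2}\ \ \text{(symmetric)},\qquad M^*\le\frac{C_\alpha R^2}{(\gamma-\alpha R)^2}\ \ \text{(asymmetric)}, \tag{2.3}$$

for $\alpha<\gamma^2/R^2$ and $\alpha<\gamma/R$, respectively. Other related work is reviewed in Supplementary Note 1.

# 3 Method

Section 3.1 defines the quantities that appear in the bounds. Sections 3.2 and 3.3 state the results, and section 3.4 discusses them.

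## 3.1 Critical Ratios and Rate Functions

Let $\kappa=\sqrt{(K-2)/(2K)}$. The *critical ratio* $a^*$ is as follows.

| Variants | Earlier range of $\alpha R/\gamma$ | $a^*$ |
|---|---|---|
| Symmetric, $K\ge3$ | below $\gamma/R$ | $1/\kappa$ |
| Asymmetric, $K\ge4$ | below $1$ | $2$ |
| Asymmetric, $K=3$ | below $1$ | $\sqrt{12}$ |

**Symmetric variants.** For $0<\theta<1$, let $\Phi(\theta)$ be the positive solution $\tau$ of

$$\theta(1-\theta)\,\tau=\ln(1+\theta\tau),$$

and let $\Phi(0)=2$. This function is continuous, and

$$\frac{-\ln(1-\theta)}{\theta(1-\theta)}\le\Phi(\theta)\le\frac{-2\ln(1-\theta)}{\theta(1-\theta)}. \tag{3.1}$$

**Asymmetric variants.** Put $\omega=1-4/K$ and $h(\mu)=\frac12\sqrt{1+\omega\mu^2}$, so that $h(0)=1/2$ and $h(1)=\kappa$. For $0\le a<2$, define

$$G(a)=\min_{0\le\mu\le1}\Big\{[1-a\,h(\mu)]_+^2+a^2\mu^2/K\Big\}>0. \tag{3.2}$$

For $K\le4$, this is $(1-a/2)^2$. For $K\ge5$,

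$$G(a)=\begin{cases}(1-\kappa a)^2+a^2/K,&0\le a\le\omega/\kappa,\\ 4/K-a^2/(K-4),&\omega/\kappa\le a\le2\omega,\\ (1-a/2)^2,&2\omega\le a<2.\end{cases} \tag{3.3}$$

These properties are verified in Supplementary Note 2.1.

## 3.2 Mistake Bounds for the Linearly Separable Case

### 3.2.1 Theorem 1 (Upper bounds on the number of mistakes)

Let $\hat a=\alpha R/((1-\alpha/2)\gamma)$. On data separable with margin $\gamma$, the number of mistakes is at most $M_0$, where:

(1) Symmetric variants: $M_0=\Phi(\kappa\hat a)\,R^2/\gamma^2$, if $\hat a<1/\kappa$.

(2) Asymmetric variants: $M_0=\dfrac{C_\alpha R^2}{(1-\alpha/2)^2\gamma^2\,G(\hat a)}$, if $\hat a<2$.

(3) Asymmetric variants with $K=3$: also $M_0=\dfrac{3C_\alpha R^2}{2\big((1-\alpha)\gamma-\alpha R/\sqrt{12}\big)^2}$, if $\alpha R<\sqrt{12}\,(1-\alpha)\gamma$.

**Proof.** See Supplementary Note 2.2.

### 3.2.2 Theorem 2 (Exact worst-case number of mistakes)

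Fix $K$ and a variant. Let $\gamma/R\to0$ and $\alpha R/\gamma\to a$, where $0\le a<a^*$. Then:

(1) Symmetric variants: $\gamma^2M^*/R^2\to\Phi(\kappa a)$.

(2) Asymmetric variants with $K\ge4$: $\gamma^2M^*/R^2\to2/G(a)$.

(3) Asymmetric variants with $K=3$: all limit points of $\gamma^2M^*/R^2$ lie between $2/(1-a/\sqrt{12})^2$ and $3/(1-a/\sqrt{12})^2$.

The same statements hold if the data are restricted to dimension $d=4K$.

**Proof.** See Supplementary Note 2.4.

### 3.2.3 Theorem 3 (Non-convergence above the critical ratio)

Fix $K$, a variant and $a>a^*$. For every sufficiently small $\gamma/R$, there is a training set of at most $K^3$ instances in dimension $K-1$, separable with margin $\gamma$, with the following property. For every $\alpha\in[a\gamma/R,1)$, every pass through the set contains a mistake, whatever the order of the instances. In particular, $M^*=\infty$.

**Proof.** See Supplementary Note 2.5.

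## 3.3 Mistake Bounds for the Linearly Non-Separable Case

### 3.3.1 Theorem 4 (Symmetric variants on arbitrary data)

Take any sequence with $\|x\|\le R$, any matrix $U$ and any $b>0$. Let $L_b$ be the sum of $[b-\min_{i\ne y}\langle u_y-u_i,x\rangle]_+$ over the rounds with a mistake. If

$$b'=b-\frac{\kappa\alpha R\|U\|}{1-\alpha/2}>0,$$

then the symmetric variants make at most

$$M_0=\Big\{b'L_b+2R^2\|U\|^2+\big(2b'L_bR^2\|U\|^2\big)^{1/2}\Big\}\Big/\,b'^2$$

mistakes.

**Proof.** See Supplementary Note 2.6.

The corresponding bound in Theorem 2 of (Rachkovskij et al., 2026) requires $\alpha<(b/(R\|U\|))^2$. The new condition is linear in $b/(R\|U\|)$.

## 3.4 Discussion

**Size of the improvement.** Take $K=3$ and $\gamma/R=0.01$. For the symmetric variants, (2.3) applies when $\alpha<0.0001$, and Theorem 1 applies when $\alpha<0.024$.

**Symmetric vs asymmetric rules.** Let $\varepsilon=1-a/a^*$. As $\varepsilon\to0$, the normalized worst case has order $\varepsilon^{-1}\ln(1/\varepsilon)$ for the symmetric rule and $\varepsilon^{-2}$ for the asymmetric rules. The asymmetric rules have the larger critical ratio, except at $K=4$, where the ratios agree.

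**The absolute value.** MMPerc and MMPerc-Abs perform the same updates, because their weights stay centered. If $s_y<0$, then $s_c>0$, so $\delta<s_y<\alpha s_y$ and both tests detect a mistake. If $s_y\ge0$, the two tests coincide.

# 4 Future Research Directions

Three questions remain open. The first is the exact constant in Theorem 2(3). The second is the exact critical value of $\alpha$ at a fixed ratio $\gamma/R$, since our sharpness results are asymptotic. The third is the number of prediction errors, as opposed to updates. Our results also concern only the worst case, so a particular dataset may tolerate a much larger $\alpha$.

# 5 Conclusion

For each of the four multiplicative margin Perceptrons, convergence on all separable data is guaranteed up to $\alpha\approx a^*\gamma/R$ and fails beyond it. Below this value, the worst-case number of mistakes is asymptotically $\Phi(\kappa a)R^2/\gamma^2$ for the standard rule, and $2R^2/(G(a)\gamma^2)$ for the asymmetric rules with at least four classes.

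# References

Beygelzimer, A., Orabona, F., & Zhang, C. (2017). Efficient online bandit multiclass learning with $\tilde O(\sqrt T)$ regret. arXiv:1702.07958.

Beygelzimer, A., Pál, D., Szörényi, B., Thiruvenkatachari, D., Wei, C.-Y., & Zhang, C. (2019). Bandit multiclass linear classification: Efficient algorithms for the separable case. arXiv:1902.02244.

Brezis, H. (1970). On a characterization of flow-invariant sets. *Comm. Pure Appl. Math.*, 23, 261–263.

Crammer, K., & Singer, Y. (2003). Ultraconservative online algorithms for multiclass problems. *JMLR*, 3, 951–991.

Diakonikolas, I., Iakovidis, G., & Ma, M. (2026). Polynomial-time robust multiclass linear classification under Gaussian marginals. arXiv:2605.21428.

Kussul, E., Baidyk, T., Kasatkina, L., & Lukovich, V. (2001). Rosenblatt perceptrons for handwritten digit recognition. *Proc. IJCNN*.

Nagumo, M. (1942). Über die Lage der Integralkurven gewöhnlicher Differentialgleichungen. *Proc. Phys.-Math. Soc. Japan*, 24, 551–559.

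Novikoff, A. (1962). On convergence proofs on perceptrons. *Proc. Symp. Mathematical Theory of Automata*.

Panagiotakopoulos, C., & Tsampouka, P. (2011). The Perceptron with dynamic margin. arXiv:1105.6041.

Rachkovskij, D., Osipov, E., Volkov, O., De Silva, D., & Kleyko, D. (2026). Multiclass linear Perceptrons with multiplicative margins. arXiv:2608.30028.

# Supplementary Note 1: Related Work

**Upper bounds.** Comparing $\langle U,W\rangle$ with $\|W\|$ is the method of (Novikoff, 1962), extended to multiple classes in (Crammer & Singer, 2003). Our bound on $\|W\|$ for the asymmetric rules is that of (Rachkovskij et al., 2026). The last step of Theorem 4 is standard, see (Beygelzimer et al., 2017).

The closest analysis outside the multiplicative setting is (Panagiotakopoulos & Tsampouka, 2011). It treats a two-class Perceptron that updates when its normalized margin is at most $(1-\varepsilon)\gamma$, and obtains an upper bound with a factor $\varepsilon^{-1}\ln(1/\varepsilon)$. Our recursion (S2) has the same form as theirs. Our additions for the symmetric rule are the reduction to this recursion with the optimal constant $\kappa$, and the proof that its solution is attained by a multiplicative margin Perceptron.

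**Lower bounds.** A lower bound of order $R^2/\gamma^2$ for deterministic multiclass learners is folklore, see (Beygelzimer et al., 2019). It has no dependence on $\alpha$. Its usual device, presenting instances in fresh orthogonal directions, is also used in our Lemma 1. Diakonikolas et al. (2026) prove a lower bound for the margin-free multiclass Perceptron on Gaussian data, which is a different setting. We do not know of earlier lower bounds specific to multiplicative margins.

# Supplementary Note 2: Proofs of Mistake Bounds

Throughout, $M$ is the number of mistakes made so far. At a mistake, (2.1) gives

$$\begin{aligned}\Delta\|W\|^2&=2(\delta-\varsigma\alpha s_y)+\big(1+(1-\varsigma\alpha)^2\big)\|x\|^2,\\ \Delta\langle U,W\rangle&=\langle u_y-u_c,x\rangle-\varsigma\alpha\langle u_y,x\rangle.\end{aligned} \tag{S1}$$

## 2.1 Properties of the Rate Functions

For $0\le\theta<1$, put $F_\theta(r)=\int_0^r t\,dt/(1+\theta t)$. This function is increasing and strictly convex, with $F_\theta(0)=F_\theta'(0)=0$, and its slope eventually exceeds $1$. So $F_\theta(\tau)=\tau$ has a unique positive root, which depends continuously on $\theta$. Integration shows that the root is $\Phi(\theta)$. For $\tau>0$, we have $F_\theta(\tau)<\tau$ exactly when $\tau<\Phi(\theta)$.

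Put $\varepsilon=1-\theta$. Substituting the two bounds of (3.1) into the defining equation reduces them to the standard inequalities $\ln(1/\varepsilon)\ge1-\varepsilon$ and $2\ln(1/\varepsilon)\le1/\varepsilon-\varepsilon$.

In (3.2), $\mu=0$ is a minimizer if $K\le4$ or $a=0$. Otherwise, write the objective as $[1-ah]_+^2+a^2(4h^2-1)/(K-4)$ with $h\in[1/2,\kappa]$. It is strictly convex in $h$, and its unconstrained minimum is at $ah=\omega$. This gives (3.3). It also shows that there is always a minimizer with

$$\mu=0\quad\text{or}\quad a\,h(\mu)\le\omega. \tag{$*$}$$

## 2.2 Proof of Theorem 1 (Upper bounds)

For a round with a mistake, put $g=(e_y+e_c)/2$. Then $\|Pg\|^2=1/2-1/K=\kappa^2$.

### 2.2.1 Upper Bound on $\|W\|$

**Symmetric variants.** Here $W$ is centered, so $s\in H$. Since $s_y=\delta/2+\langle Pg,s\rangle$, a mistake with $\delta>0$ satisfies

$$\delta\le\alpha|s_y|\le\alpha\delta/2+\alpha\kappa R\|W\|.$$

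Hence every mistake has $\delta\le\rho\|W\|$, where $\rho=\kappa\alpha R/(1-\alpha/2)$. By (S1), the updated matrix $W'$ satisfies

$$\|W'\|^2\le\|W\|^2+2\rho\|W\|+2R^2. \tag{S2}$$

Let $\theta=\rho/\gamma=\kappa\hat a$, $r=\gamma\|W\|/R^2$ and $r'=\gamma\|W'\|/R^2$. If $r'>r$, then

$$F_\theta(r')-F_\theta(r)\le\frac{r'^2-r^2}{2(1+\theta r)}\le\frac{\gamma^2}{R^2}.$$

If $r'\le r$, the left side is non-positive. Therefore

$$F_\theta(\gamma\|W\|/R^2)\le\gamma^2M/R^2. \tag{S3}$$

**Asymmetric variants.** A mistake has $\delta\le\varsigma\alpha s_y$, so (S1) gives

$$\|W\|^2\le C_\alpha R^2M. \tag{S4}$$

### 2.2.2 Lower Bound on $\|W\|$

(1) For the symmetric variants, $\|W\|\ge\langle U,W\rangle\ge\gamma M$.

(2) Let $M\ge1$, index the mistakes by $t$, and put

$$Y=\frac1{MR}\sum_t\varsigma_tg_tx_t^\top,\qquad \mu=\|Y^\top\mathbf 1\|=\frac1{MR}\Big\|\sum_t\varsigma_tx_t\Big\|\le1.$$

Every $\langle g_t,g_{t'}\rangle$ lies in $[0,1/2]$. Hence

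$$\|Y\|^2-\frac{\mu^2}4=\frac1{M^2R^2}\sum_{t,t'}\Big(\langle g_t,g_{t'}\rangle-\frac14\Big)\varsigma_t\varsigma_{t'}\langle x_t,x_{t'}\rangle\le\frac14.$$

It follows that $\|PY\|^2=\|Y\|^2-\mu^2/K\le h(\mu)^2$.

The update vector in (2.1) equals $(1-\varsigma\alpha/2)(e_y-e_c)-\varsigma\alpha g$. As $U$ is centered,

$$\|PW\|\ge\langle U,W\rangle\ge M\big((1-\alpha/2)\gamma-\alpha R\,h(\mu)\big).$$

Also $\|W^\top\mathbf 1\|=\alpha RM\mu$. Thus

$$\|W\|^2=\|PW\|^2+\|W^\top\mathbf 1\|^2/K\ge M^2(1-\alpha/2)^2\gamma^2\,G(\hat a).$$

(3) Let $K=3$. We may assume that $u_1,u_2,u_3$ form a non-degenerate triangle: pad the data with zeros and perturb $U$, at an arbitrarily small loss in $\gamma$. Let $v$ be the incenter and $r_{\rm in}$ the inradius.

The squared side lengths sum to $3\|U\|^2=3$, so the perimeter is at most $3$. The perimeter of any triangle is at least $6\sqrt3\,r_{\rm in}$. Hence $r_{\rm in}\le1/\sqrt{12}$.

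The barycentric coordinates $\lambda_i$ of $v$ are proportional to the side lengths, so each is at most $1/2$. Therefore $\|v\|^2\le\|P\lambda\|^2=\|\lambda\|^2-1/3\le1/6$. The matrix $U^\circ=U-\mathbf 1v^\top$ thus has $\|U^\circ\|^2=1+3\|v\|^2\le3/2$.

The incircle touches the side $[u_y,u_c]$. So $u_y-v$ is the sum of a vector of length $r_{\rm in}$ and $t(u_y-u_c)$ for some $t\in[0,1]$. With $D=\langle u_y-u_c,x\rangle\ge\gamma$, each mistake gives

$$\Delta\langle U^\circ,W\rangle\ge D-\alpha(r_{\rm in}R+D)\ge(1-\alpha)\gamma-\alpha R/\sqrt{12}.$$

Consequently, $\|W\|^2\ge\frac23M^2\big((1-\alpha)\gamma-\alpha R/\sqrt{12}\big)^2$.

### 2.2.3 Combining the Bounds

In case (1), (S3) gives $F_\theta(\tau)\le\tau$ for $\tau=\gamma^2M/R^2$, so $\tau\le\Phi(\theta)$. Cases (2) and (3) follow from (S4). **Q.E.D.**

## 2.3 Extremal Classifiers

From here to the end of section 2.5 we take $R=1$, since rescaling the data does not affect the mistake test.

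Call a unit vector $x$ an *$\{i,j\}$-boundary point* of a matrix $V$ if entries $i$ and $j$ of $Vx$ are equal and exceed all other entries.

A *configuration* consists of a centered matrix $U$ of norm $1$ and rank $K-1$, boundary points $x_k$ of $U$ in its row space $E$, and weights $\lambda_k>0$ summing to $1$. Put

$$\bar h=\sum_k\lambda_k\max Ux_k,\qquad\bar x=\sum_k\lambda_kx_k.$$

For $\mu\in[0,1]$, with $\mu=1$ if $K=3$, define

$$\pi=\tfrac{1+\mu}4(e_1+e_2)-\tfrac{1-\mu}4(e_3+e_4),$$

omitting the second term when $\mu=1$. Then $\|P\pi\|=h(\mu)$. The unit vector $\sigma=P\pi/h(\mu)$ has $\sigma_1=\sigma_2=(1+\omega\mu)/(4h(\mu))$.

Take a unit vector $x_*$, a number $\eta\in(0,1)$, and a matrix $U'$ of norm $1$ with range $H\cap\sigma^\perp$ and $U'x_*=0$. Set

$$U=\eta\,\sigma x_*^\top+\sqrt{1-\eta^2}\,U'.$$

This matrix is centered and has norm $1$ and rank $K-1$. Also $x_*\in E$ and $Ux_*=\eta\sigma$. We use three configurations.

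- **(A)** Take $\mu=1$ and the single $\{1,2\}$-boundary point $x_*$. Then $\bar h=\eta\kappa$.
- **(B)** For $K\ge4$, take $x_*$ with weight $(1+\mu)/2$. If $\mu<1$, also take the $\{3,4\}$-boundary point $-x_*$ with weight $(1-\mu)/2$. Then $\bar h=\eta\langle\pi,\sigma\rangle=\eta h(\mu)$ and $\bar x=\mu x_*$.
- **(C)** For $K=3$, instead let the rows of $U$ form a centered equilateral triangle. Take $x_k=-\sqrt3\,u_k$ with equal weights. Then $\bar h=1/\sqrt{12}$ and $\bar x=0$.

## 2.4 Proof of Theorem 2 (Exact worst-case number of mistakes)

The upper bounds follow from Theorem 1, since $\hat a\to a$ and $C_\alpha\to2$.

The lower bounds use three steps. Lemma 1 moves the weights into general position. Lemma 2 rotates them while preserving their norm and their inner product with $U$. Lemma 3 then forces mistakes for which the estimates of section 2.2 are nearly equalities.

We use the following invariance theorem (Nagumo, 1942), (Brezis, 1970).

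> Let $\Omega$ be an open subset of a Euclidean space, $\mathcal F\subseteq\Omega$ a relatively closed set, and $X$ a locally Lipschitz vector field on $\Omega$. Suppose that $\operatorname{dist}(z+\epsilon X(z),\mathcal F)=o(\epsilon)$ as $\epsilon\downarrow0$, for each $z\in\mathcal F$. Then a solution of $\dot z=X(z)$ that starts in $\mathcal F$ stays in $\mathcal F$ as long as it stays in $\Omega$.

### 2.4.1 The Reachable Set

Fix $d=4K$ and a centered $U$ of norm $1$ and rank $K-1$, with row space $E$. Take sequences $\gamma_n\to0$ and $\alpha_n$ with $\alpha_n/\gamma_n\to a$. We usually drop the index $n$. Note that $\alpha=O(\gamma)$.

An instance is *admissible* if $\|x\|\le1$ and (2.2) holds for this $U$. Let $A_n$ be the set of pairs $(\gamma W,\tau)$ such that some finite admissible sequence produces the weights $W$ with at least $\tau/\gamma^2$ mistakes.

The functions $\operatorname{dist}(\cdot,A_n)$ are $1$-Lipschitz and vanish at the origin. By the Arzelà–Ascoli theorem, we may pass to a subsequence along which they converge pointwise. Let $\mathcal R$ be the zero set of the limit. Then:

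- $\mathcal R$ is closed;
- each point of $\mathcal R$ is the limit of a sequence $z_n\in A_n$;
- every accumulation point of a sequence $z_n\in A_n$ belongs to $\mathcal R$.

If $(V,\tau)\in\mathcal R$, then $\liminf\gamma^2M^*\ge\tau$ along this subsequence. The original sequence was arbitrary, so it suffices to find points of $\mathcal R$ with the required values of $\tau$.

Call $V$ *generic* if $x\mapsto(Ux,PVx)$ maps $\mathbb R^d$ onto $H\times H$. This is an open condition. Define the *state* of $V$ as $(p,N,m)$, where

$$p=\langle U,V\rangle,\qquad N=\|V\|^2,\qquad m=V^\top\mathbf 1/K.$$

Put $q=\|PV-pU\|=(N-p^2-K\|m\|^2)^{1/2}$. A generic matrix has $q>0$.

### 2.4.2 Initializing the Weights

**Lemma 1.** For every sufficiently small $\tau>0$, there is a generic $V$ with $(V,\tau)\in\mathcal R$, $p=\tau$ and $m=0$.

**Proof.** Let $\Pi$ be the orthogonal projection onto $\ker U$, and put $B=PW\Pi$. Choose $\xi_y\in E$ with $U\xi_y=Pe_y$. We present $\lfloor\tau/\gamma^2\rfloor$ instances of the form

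$$x=\gamma\xi_y+\zeta+f,\qquad\zeta,f\in\ker U,\quad\|\zeta\|\le\tfrac14,\quad\|f\|=\tfrac12.$$

They are admissible for large $n$. Below, $t$ counts the instances presented, and the positive constants $C,c_0,c_1$ do not depend on $t$, $\tau$ or $n$. At a mistake, $B$ changes by $z'(\zeta+f)^\top$, where $z'\in H$ and $z'=e_y-e_c+O(\alpha)$.

*The first $K-1$ instances.* Take each $f$ orthogonal to all earlier instances. The first instance has any label and $\zeta=0$. It is a mistake because $W=0$.

For each later instance, let $y$ be a class not yet involved in an update. Let $k$ be the previous label, so that $\|\Pi w_k\|\ge(1-\alpha)/2$, and take $\zeta=\Pi w_k/(4\|\Pi w_k\|)$. For large $n$ we have $s_k>0$, while all classes not yet involved have score $0$. So a mistake occurs, and its competitor is an already involved class.

The $K-1$ pairs $\{y,c\}$ therefore form a spanning tree on the classes. Write $B=ZX$, where $Z$ has columns $z'$ and $X$ has rows $\zeta+f$. The matrix $Z$ is within $O(\alpha)$ of the incidence matrix of the tree. Each row of $X$ has norm at most $1$ and is at distance $1/2$ from the span of the earlier rows, so $\det XX^\top=4^{1-K}$. Hence $BB^\top\succeq c_0P$.

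*The remaining instances.* Let $\{y,c\}$ cycle through all $L=\binom K2$ pairs. Take $f$ orthogonal to the rows of $W$. Let $\zeta$ be the solution in the row space of $B$ of

$$B\zeta=\tau Pe_c-\gamma PW\xi_y.$$

Then $PWx=\tau Pe_c$, so $c$ is the competitor and $\delta=-\tau$. Since $\|W(I-\Pi)\|\le C\gamma t$, we have $\|B\zeta\|\le C\tau$.

Let $\bar w=W^\top\mathbf 1/K$. We show by induction that every round is a mistake and that

$$BB^\top\succeq c_1tP,\qquad\|\bar w\|\le C\alpha\sqrt t.$$

The first inequality makes $\zeta$ well defined and gives $\|\zeta\|\le C\tau/\sqrt t\le1/4$ for small $\tau$. The second gives $|s_y|=O(1)$. So $\delta<-\alpha|s_y|$ for large $n$, and the round is a mistake.

With $z=e_y-e_c$, the update changes $BB^\top$ by

$$(B\zeta)z'^\top+z'(B\zeta)^\top+\|\zeta+f\|^2z'z'^\top\succeq\tfrac14zz^\top-C(\tau+\alpha)P.$$

Over a full cycle, $\sum zz^\top=KP$. Take $\tau$ small and $n$ large enough that $LC(\tau+\alpha)\le\min(c_0/2,K/8)$. After $j$ full cycles and any part of the next, $BB^\top\succeq(c_0/2+jK/8)P$. This preserves the first inequality for a suitable $c_1$.

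The vector $\bar w$ changes by $-\varsigma\alpha x/K$. We have $f\perp\bar w$ and $\|x-f\|\le C/\sqrt t$. So $\|\bar w\|^2$ grows by at most $C\alpha\|\bar w\|/\sqrt t+\alpha^2$. This preserves the second inequality if its constant is large enough.

*Passing to the limit.* The trace of $BB^\top$ grows by at most $C$ per round, so $\gamma W$ is bounded. Let $V$ be an accumulation point of the final matrices $\gamma W$. Then $(V,\tau)\in\mathcal R$ and $m=0$. By (S1), each round adds $\gamma(1+O(\alpha))$ to $\langle U,W\rangle$, so $p=\tau$. Finally, $(V\Pi)(V\Pi)^\top\succeq c_1\tau P$. Thus $V$ maps $\ker U$ onto $H$, and $V$ is generic. ∎

### 2.4.3 Rotating the Weights

Fix an orthogonal matrix $J$ with $JE\perp E$, and put $\tilde U=UJ^\top$. For a state with $q>0$, define

$$\mathsf V(p,N,m)=pU+q\tilde U+\mathbf 1m^\top.$$

This matrix is generic and has state $(p,N,m)$.

**Lemma 2.** If $(V,\tau)\in\mathcal R$ and $V$ is generic with state $(p,N,m)$, then $(\mathsf V(p,N,m),\tau)\in\mathcal R$.

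**Proof.** Call $(e_y-e_c)x^\top$ a *move at $V$* if $\|x\|\le1$, $y$ is the unique maximizer of $Ux$, and $c\ne y$ is the unique maximizer of $Vx$.

*Moves can be carried out.* For large $n$, the instance $(x,y)$ of a move is admissible. While $\gamma W$ is near $V$, it causes a mistake with competitor $c$, because $\gamma\delta$ is bounded above by a negative constant and $\gamma\alpha|s_y|\to0$.

Let $D=\sum_jt_jZ_j$ be a finite non-negative combination of moves. Extend sequences that realize $(V,\tau)$ by presenting the instance of $Z_j$ exactly $\lfloor\epsilon t_j/\gamma\rfloor$ times. Each update equals $Z_j+O(\alpha)$. Hence $(V+\epsilon D,\tau)\in\mathcal R$ for all small $\epsilon>0$.

*The cone of moves.* Let $\Lambda$ be a centered matrix, with rows $\Lambda_i$, whose inner product with every move is non-negative. Fix $y\ne c$. By genericity, there is an $x_0$ with $Ux_0=PVx_0=P(e_y+e_c)$. Take any $\xi$ with

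$$\langle u_y-u_c,\xi\rangle>0>\langle v_y-v_c,\xi\rangle.$$

For small $\epsilon>0$, both $(e_y-e_c)(x_0+\epsilon\xi)^\top$ and $(e_c-e_y)(x_0-\epsilon\xi)^\top$ are positive multiples of moves. Adding the two inequalities for $\Lambda$ gives $\langle\Lambda_y-\Lambda_c,\xi\rangle\ge0$. Since $u_y-u_c$ and $v_y-v_c$ are linearly independent, Farkas' lemma yields

$$\Lambda_y-\Lambda_c=\nu_{yc}(u_y-u_c)-\nu'_{yc}(v_y-v_c).$$

For distinct $i,j,k$, genericity makes $u_i-u_j$, $u_j-u_k$, $v_i-v_j$, $v_j-v_k$ linearly independent. Summing the last identity around triangles shows that its coefficients do not depend on the pair. So $\Lambda=\nu U-\nu'PV$.

By the bipolar theorem, every centered $D$ with $\langle U,D\rangle=\langle V,D\rangle=0$ lies in the closed convex cone generated by the moves.

*Rotations.* Let $Q_1,Q_2$ be orthonormal centered matrices orthogonal to $U$. The linear field

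$$X(V)=\langle Q_1,V\rangle Q_2-\langle Q_2,V\rangle Q_1$$

is centered and orthogonal to both $U$ and $V$. By the two preceding steps, it satisfies the hypothesis of the invariance theorem, with $\Omega$ the set of generic matrices and $\mathcal F=\{V\in\Omega:(V,\tau)\in\mathcal R\}$.

Write $V=pU+qQ+\mathbf 1m^\top$. Since $d\ge4(K-1)$, there is a centered $Q'$ of norm $1$ and rank $K-1$ whose rows are orthogonal to those of $U$, $\tilde U$ and $Q$. Use two fields of the above form to rotate $Q$ into $Q'$, and then $Q'$ into $\tilde U$, each through the angle $\pi/2$.

The two endpoints are generic. At every other point of the path, the coefficient of $Q'$ is nonzero. There, the row space of $Q'$ lies in $\ker U$ and is mapped onto $H$ by the centered part of the current matrix, so that matrix is generic. The invariance theorem gives the claim. ∎

### 2.4.4 Forcing Mistakes

**Lemma 3.** Let $(V,\tau)\in\mathcal R$ with $V$ generic. Let $x_k$ be finitely many points, each a boundary point of both $U$ and $V$ for a common pair of classes, with $\max Vx_k>0$. Let the weights $\lambda_k>0$ sum to $1$. For small $\epsilon>0$, there is a generic $V_\epsilon$ with $(V_\epsilon,\tau+\epsilon)\in\mathcal R$ whose state is $(p,N,m)+\epsilon(\dot p,\dot N,\dot m)+O(\epsilon^2)$. Here

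$$(\dot p,\dot N,\dot m)=\begin{cases}\big(1,\ \ 2+2a\sum_k\lambda_k\max Vx_k,\ \ 0\big)&\text{(symmetric)},\\[2pt] \big(1-a\sum_k\lambda_k\max Ux_k,\ \ 2,\ \ -\frac aK\sum_k\lambda_kx_k\big)&\text{(asymmetric)}.\end{cases}$$

**Proof.** Consider one point $x=x_k$, with pair $\{i,j\}$. The vectors $u_i-u_j$ and $v_i-v_j$ are linearly independent and orthogonal to $x$.

For $v$ near $v_i-v_j$ and small $t_1,t_2$, let $\xi$ be the vector in the span of $u_i-u_j$ and $v$ that has inner products $t_1$ and $t_2$ with them. Let $x_\perp$ be the normalized projection of $x$ onto the orthogonal complement of this span. The map

$$\chi(v,t_1,t_2)=\xi+(1-\|\xi\|^2)^{1/2}x_\perp$$

is smooth, takes unit values, and satisfies $\chi(v_i-v_j,0,0)=x$.

Extend sequences that realize $(V,\tau)$. Let $V'=\gamma W$ be the current scaled weights, recomputed before each instance. Alternately present

$$\begin{aligned}x^+&=\chi\big((1-\alpha)v_i'-v_j',\ \gamma,\ -\gamma^2\big)&&\text{with label }i,\\ x^-&=\chi\big(v_i'-(1-\alpha)v_j',\ -\gamma,\ \gamma^2\big)&&\text{with label }j.\end{aligned}$$

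Suppose that $V'$ is in a small fixed neighborhood of $V$ and that $n$ is large. Then both instances are close to $x$. So they are admissible, the competitor is the other class of the pair, and $s_y>0$. By construction,

$$\langle u_y-u_c,x^\pm\rangle=\gamma,\qquad\delta=\alpha s_y-\gamma. \tag{S5}$$

Both instances are therefore mistakes, with $\varsigma=1$ for the asymmetric variants.

One update changes $V'$ by $O(\gamma)$. The arguments of $\chi$ for consecutive instances thus differ by $O(\gamma)$, and $x^+-x^-=O(\gamma)$. The two updates sum to

$$(e_i-e_j)(x^+-x^-)^\top+O(\alpha)=O(\gamma).$$

Hence a pair of rounds moves $V'$ by only $O(\gamma^2)$.

Present $\lceil\lambda_k\epsilon/(2\gamma^2)\rceil$ such pairs for each $k$ in turn. Throughout, $V'=V+O(\epsilon)+o(1)$, so for small $\epsilon$ it stays in the required neighborhood. Likewise, $x^\pm=x_k+O(\epsilon)+o(1)$.

By (S1) and (S5), each round for $x_k$ produces the following increments, up to errors $O(\epsilon)+o(1)$:

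| | $\gamma^{-1}\Delta\langle U,W\rangle$ | $\Delta\lVert W\rVert^2$ | $\gamma^{-1}\Delta(W^\top\mathbf 1/K)$ |
|---|---|---|---|
| Symmetric | $1$ | $2+2a\max Vx_k$ | $0$ |
| Asymmetric | $1-a\max Ux_k$ | $2$ | $-ax_k/K$ |

Sum over the rounds and let $V_\epsilon$ be an accumulation point of the final matrices $V'$. It is generic for small $\epsilon$, because $V_\epsilon=V+O(\epsilon)$. ∎

### 2.4.5 Combining the Constructions

Let $\mathcal C$ be the set of $(p,N,m,\tau)$ with $q>0$ and $(\mathsf V(p,N,m),\tau)\in\mathcal R$. It is relatively closed in $\{q>0\}$. By Lemmas 1 and 2, for every small $\tau_0>0$ it contains a point with $p=\tau=\tau_0$ and $m=0$.

Whenever Lemma 3 applies to $\mathsf V(p,N,m)$, Lemma 2 places the resulting state in $\mathcal C$. So at such points the field $(\dot p,\dot N,\dot m,1)$ satisfies the tangency condition of the invariance theorem for $\mathcal C$. Below, $t$ denotes time along this field, so that $\tau=\tau_0+t$.

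**Symmetric variants.** Use configuration (A). All reachable matrices are centered, so $m=0$. Put $r=\sqrt N$ and work on the open set $0<p<r$. The unit vector $x=(px_*+qJx_*)/r$ satisfies

$$Ux=(p/r)\,\eta\sigma,\qquad\mathsf Vx=r\eta\sigma.$$

Lemma 3 applies to this single point. With $\theta=a\eta\kappa$, it gives $\dot p=1$ and $\dot N=2+2\theta r$. The solution is

$$p=\tau_0+t,\qquad F_\theta(r)=F_\theta(r_0)+t,\qquad\text{where }r_0>\tau_0.$$

Fix $0<t_1<\Phi(\theta)$. Then

$$F_\theta(r)-F_\theta(p)>t-F_\theta(\tau_0+t)+F_\theta(\tau_0).$$

The right side is concave in $t$ and vanishes at $t=0$. It is positive at $t=t_1$ if $\tau_0$ is small. So $r>p$ on $[0,t_1]$, and the solution stays in $\mathcal C$ on this interval.

Hence $\liminf\gamma^2M^*\ge t_1$. Letting $t_1\uparrow\Phi(a\eta\kappa)$ and then $\eta\uparrow1$ proves (1).

**Asymmetric variants.** Take a configuration that satisfies

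$$a\bar h<1,\qquad(1-a\bar h)\max Ux_k\ge a\langle\bar x,x_k\rangle/K\quad\text{for all }k. \tag{S6}$$

Since $x_k\in E$, we have $\mathsf Vx_k=pUx_k+\langle m,x_k\rangle\mathbf 1$. So Lemma 3 applies on the open set where $q>0$, $p>0$ and $p\max Ux_k+\langle m,x_k\rangle>0$ for all $k$. The field is constant, and its solution is

$$p=\tau_0+(1-a\bar h)t,\qquad N=N_0+2t,\qquad m=-at\bar x/K.$$

By (S6) and $\max Ux_k>0$, the conditions on $p$ and $m$ hold for all $t\ge0$. Put $\Gamma=(1-a\bar h)^2+a^2\|\bar x\|^2/K$. Then

$$q^2=q_0^2+2\big(1-\tau_0(1-a\bar h)\big)t-\Gamma t^2,$$

which is positive for $0\le t\le2(1-\tau_0)/\Gamma$. Letting $\tau_0\to0$ gives $\liminf\gamma^2M^*\ge2/\Gamma$.

For $K=3$, configuration (C) satisfies (S6) and has $\Gamma=(1-a/\sqrt{12})^2$. This proves (3).

For $K\ge4$, use configuration (B) with a minimizer $\mu$ of (3.2) satisfying $(*)$. If $\mu=0$, then (S6) holds because $a<2$ and $\bar x=0$. Otherwise $h=h(\mu)$ satisfies $ah\le\omega<1$, and

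$$h\Big[(1-ah)\sigma_1-\frac{a\mu}K\Big]\ge\frac4K\cdot\frac{1+\omega\mu}4-\frac{\omega\mu}K=\frac1K>0.$$

So (S6) holds at $x_*$ when $\eta$ is close to $1$. It holds at $-x_*$ because its right side is non-positive there. As $\eta\uparrow1$, we have $\Gamma\to G(a)$, which proves (2). **Q.E.D.**

## 2.5 Proof of Theorem 3 (Non-convergence)

### 2.5.1 The Training Set

For the symmetric variants, use configuration (A). For the asymmetric variants, use (B) with $\mu=0$ if $K\ge4$, and (C) if $K=3$. In the asymmetric cases, $\bar x=0$. Since $a>a^*$, we can arrange that $a\bar h>1$, by taking $\eta$ close to $1$ in (A) and (B).

We work in the $(K-1)$-dimensional space $E$, which $U$ maps bijectively onto $H$. Let $\mathcal B$ consist of the points $x_k$ and the normalized preimages of

$$P(e_i+e_j)\quad\text{and}\quad P(e_i+e_j-e_l),\qquad i,j,l\text{ distinct}.$$

These preimages are $\{i,j\}$-boundary points of $U$. The set $\mathcal B$ has two properties.

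(i) Its $\{i,j\}$-boundary points span $E\cap(u_i-u_j)^\perp$. Indeed, their images span $\{s\in H:s_i=s_j\}$.

(ii) If $v\in E$ satisfies $\langle v,x\rangle\le0$ for all $x\in\mathcal B$, then $v=0$. Indeed, the vectors $P(e_i+e_j)$ span $H$ and sum to zero.

For each $\{i,j\}$-boundary point $x\in\mathcal B$, put $\xi=(u_i-u_j)/\|u_i-u_j\|^2$ and

$$x^\pm=\sqrt{1-\gamma^2\|\xi\|^2}\,x\pm\gamma\xi.$$

Include $(x^+,i)$ and $(x^-,j)$ in the training set. The set has at most $K(K-1)^2+6\le K^3$ instances, all of unit norm. For small $\gamma$, it satisfies (2.2).

### 2.5.2 Every Pass Contains a Mistake

Suppose the claim fails along sequences $\gamma_n\to0$ and $\alpha_n\in[a\gamma_n,1)$. A pass without mistakes yields a matrix $W_n\ne0$ with

$$(1-\alpha_n)s_y\ge s_l\quad\text{for every instance and every }l\ne y. \tag{S7}$$

Normalize so that $\|W_n\|=1$. Pass to a subsequence with $W_n\to W$, $\alpha_n\to\alpha_0$ and $\gamma_n/\alpha_n\to\beta\le1/a$. For an $\{i,j\}$-boundary point $x\in\mathcal B$, the scores $s=Wx$ satisfy the limit of (S7) for both $y=i$ and $y=j$.

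If $\alpha_0>0$, then $s_i\le(1-\alpha_0)^2s_i$. So $s_i\le0$, and hence all scores are non-positive. By (ii), $W=0$, a contradiction.

Thus $\alpha_0=0$, and $s_i=s_j\ge s_l$ for all $l$. By (i), each $w_i-w_j$ is a multiple of $u_i-u_j$. Summing around triangles shows that the multiples agree. So

$$W=\nu U+\mathbf 1v^\top,$$

and $\nu\ge0$ because $s_i\ge s_l$.

Add the two inequalities (S7) for $x^+$ against $j$ and for $x^-$ against $i$. In terms of the rows of $W_n$, this gives

$$2\gamma_n\langle w_{n,i}-w_{n,j},\xi\rangle\ge\alpha_n\big(\langle w_{n,i},x^+\rangle+\langle w_{n,j},x^-\rangle\big).$$

Dividing by $2\alpha_n$ and taking the limit yields

$$\beta\nu\ge\nu\max Ux+\langle v,x\rangle\qquad\text{for all }x\in\mathcal B. \tag{S8}$$

If $\nu=0$, then (ii) gives $v=0$, contradicting $\|W\|=1$. So $\nu>0$. Average (S8) over the points $x_k$ with the weights $\lambda_k$. The term $\langle v,\bar x\rangle$ vanishes: in the symmetric case $W$ is centered and $v=0$, and in the asymmetric case $\bar x=0$. We obtain $\bar h\le\beta\le1/a$, which contradicts $a\bar h>1$. **Q.E.D.**

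## 2.6 Proof of Theorem 4 (Non-separable case)

Inequality (S2) does not use separability, and it implies $\|W'\|^2\le(\|W\|+\rho)^2+2R^2$. Induction on the number of mistakes gives

$$\|W\|\le\rho M+R\sqrt{2M}.$$

By (S1), $\langle U,W\rangle\ge bM-L_b$. The Cauchy–Schwarz inequality then yields

$$b'M\le L_b+R\|U\|\sqrt{2M}.$$

For $A,B\ge0$, the inequality $M\le A+B\sqrt M$ implies $M\le A+B^2+B\sqrt A$. Taking $A=L_b/b'$ and $B=\sqrt2R\|U\|/b'$ gives the stated bound. **Q.E.D.**
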